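# Screening Without Pre-Screening: The Least Risk Bias of CARA Agents at LMSR Liquidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimi and Dimitrov (2018) control the risk bias of a market scoring rule by limiting its liquidity. We determine how far the bias can be reduced while keeping the trades of the logarithmic market scoring rule (LMSR). There are $n$ outcomes, the liquidity parameter is $b$, and each myopic agent has an unknown constant absolute risk aversion (CARA) in a known interval $[\alpha_-,\alpha_+]$, with $\alpha_->-1/b$. The organizer draws a price schedule at random, posts it, and estimates the agent's belief from one trade. No lottery follows the trade. Among schedules that change every agent's payoffs arbitrarily little, we find the least worst-case expected relative error in log-odds, up to an arbitrarily small additive term. It is at most $2^{1/n}-1$ for every $b$, and it tends to this value as $K=(1+b\alpha_+)/(1+b\alpha_-)$ grows. The unmodified LMSR gives $(K-1)/(K+1)$, which tends to one. No worst-case gain is possible if the schedule is not drawn at random, or if agents may have any concave or convex utility with Arrow–Pratt measure in the interval.

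**Key words:** prediction markets, market scoring rules, risk aversion, market liquidity, screening, minimax estimation

## 1. Introduction

A firm that runs a prediction market wants to learn what its employees believe, but it observes only how much they bet. A small bet may come from an employee who nearly agrees with the market, or from one who disagrees strongly and dislikes risk. This ambiguity grows with liquidity, because moving the price of a liquid market requires a large position.

Karimi and Dimitrov (2018) study this risk bias in binary markets where risk preferences are unknown but bounded. They set aside pre-screening, which is often unavailable, and lottery payments, which participants dislike. The remaining remedy is to lower liquidity, and they give a program for choosing it subject to a bound on the deviation between reports and beliefs. They leave open the optimization over all market scoring rules (MSRs).

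We ask how much of this bias is forced by liquidity. We allow any menu of outcome-contingent payments and any method of inferring a belief from the contract chosen. At first this freedom seems useless. A trade has as many coordinates as a belief, which appears to leave no room to signal a risk attitude. We show that a trade can carry this signal in its trailing digits, and we find exactly how much the signal helps.

Our contributions are as follows, with the first three stated for CARA agents. 1) We construct a randomly drawn, arbitrarily small perturbation of the LMSR that screens an agent while she trades. Up to arbitrarily small terms, its expected relative log-odds error is at most $2^{1/n}-1$ at every liquidity level. This is about $0.414$ for two outcomes and $0.072$ for ten. 2) We prove a matching lower bound over all menus that reproduce the trades of the LMSR. 3) We show that no other regular MSR gives a smaller limit as liquidity grows, when risk coefficients range over $[0,\alpha_+]$. 4) We show that the unmodified LMSR is already optimal in the worst case if the menu is fixed, or if the population is the full class of utilities considered by Karimi and Dimitrov.

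For a market organizer, these results say when liquidity must be given up to control risk bias, and when the design of the price schedule can take its place.

## 2. Related Work and Background

Section 2.1 reviews earlier results, Section 2.2 credits the ideas used in our proofs, and Section 2.3 gives the model.

### 2.1. Risk Aversion in Scoring Rules and Market Scoring Rules

Proper scoring rules confound beliefs with utilities (Kadane and Winkler 1988), and deterministic payments cannot elicit beliefs exactly when risk preferences are unknown (Lambert 2011, Schlag and van der Weele 2013). Liu and Saona (2026) show that the impossibility persists within the CARA family: a binary rule that is proper for every coefficient distinguishes interior beliefs only by which outcome is more likely. Known remedies use a separate stage to measure risk attitudes (Chen et al. 2004, Offerman et al. 2009), pay in lotteries (Allen 1987, Karni 2009), or estimate a population mean from a known distribution of risk attitudes (Peysakhovich and Plagborg-Møller 2012).

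In markets, Dimitrov et al. (2015) show that unbounded risk aversion forces rewards to fall exponentially. Abernethy et al. (2014) compute the trade of a CARA agent in the LMSR of Hanson (2003). Dudík et al. (2017) bound a market maker's bias in terms of its liquidity. To our knowledge, no earlier result keeps the relative error of an individual's inferred belief bounded below one at all liquidity levels, using one trade and no lottery.

### 2.2. Sources of the Techniques

Inferring a preference parameter from bunching at kinks is familiar from Saez (2010). Our construction nests kinks at many scales, and uses the decomposition of the LMSR into conditional bets (Hanson 2007). Lemma 1 is a form of the fact that more risk-averse agents accept fewer gambles (Pratt 1964, Yaari 1969). Lemma 2 adapts the Alexandrov–Bakelman–Pucci method of comparing the volumes of contact sets (see Savin 2007). The multiplier $2^{1/n}$ comes from the classical problem of estimating the endpoint of a uniform distribution (see Lehmann and Casella 1998, Chapter 3).

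### 2.3. Model Set-up

There are $n\ge2$ outcomes, and $d=n-1$. The current market estimate $q$ and the agent's belief $p$ have full support. Let $V$ be $\mathbb R^n$ modulo constant vectors, and let $[x]$ be the class of $x$. We use the norm $\|x\|=\max_i x_i-\min_i x_i$ on $V$. A belief is represented by its disagreement with the market,

$$\theta=[\ln(p/q)]\in V.$$

The *deviation* of an estimate $\hat\theta$ is $\|\hat\theta-\theta\|$, the largest error in the log-odds of one outcome against another. The error in the probability of any event, which is the scale used by Karimi and Dimitrov, is at most a quarter of this.

A *contract* $x\in\mathbb R^n$ pays $x_i$ in outcome $i$. The agent is myopic, has no budget constraint, and maximizes expected utility. Unless stated otherwise, her utility is $u_\alpha(w)=(1-e^{-\alpha w})/\alpha$, with $u_0(w)=w$. The organizer knows only that $\alpha\in[\alpha_-,\alpha_+]$, where $\alpha_-<\alpha_+$.

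The LMSR offers the contracts $x=b\ln(r/q)$, where $r$ is the report. Put

$$t=\alpha+1/b,\qquad t_\pm=\alpha_\pm+1/b,\qquad K=t_+/t_- . \tag{1}$$

We assume $t_->0$, which allows moderately risk-seeking agents. In the LMSR, the agent $(\theta,t)$ chooses the contract with

$$[x]=\theta/t. \tag{2}$$

This is known (Abernethy et al. 2014) and is a special case of (A8) below. The trade therefore reveals $\theta$ only up to the unknown factor $t$.

**Definition 1.** A *menu* is a set $M$ of contracts in which every agent has an optimal choice. A *decoder* is a map $\hat\theta:M\to V$. A *posted market* draws a menu and a decoder independently of the agent, and shows her the menu before she chooses. It is *$\varepsilon$-close* to an MSR if, for every draw and every agent, each optimal contract is within $\varepsilon$, in every outcome, of the contract she chooses in that MSR.

Ties are broken by a rule that depends only on the set of optimal contracts, so the organizer learns nothing from unpaid messages. All maps are assumed jointly measurable in the draw and their arguments. Once the agent sees the menu, her payment depends only on her choice and the outcome.

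**Definition 2.** The *least relative deviation* $\rho^*(b)$ is the infimum of the numbers $\rho\ge0$ with the following property. For every $\varepsilon>0$, some posted market is $\varepsilon$-close to the LMSR and satisfies

$$\mathbb E\|\hat\theta-\theta\|\le\rho\|\theta\|+\varepsilon \tag{3}$$

for every agent. The expectation is over the draw.

Closeness is our liquidity requirement: every agent takes almost the same position at almost the same cost. We do not use instantaneous market depth, because our cost functions are neither smooth nor convex. Ignoring the trade and setting $\hat\theta=0$ gives $\rho=1$.

## 3. Screening Within a Trade

We will show that designing the market reduces to the following estimation problem. Let $W$ be the maximum of $d$ independent uniform variables on $[0,1]$. A statistician observes $L=\max(t_-,tW)$ and estimates $t$ by a Borel rule $a:[t_-,t_+]\to[t_-,t_+]$. Define

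$$R_a(t)=\mathbb E\left|\frac{a(L)}{t}-1\right|,\qquad \rho_n(K)=\inf_a\sup_{t\in[t_-,t_+]}R_a(t). \tag{4}$$

By scaling, the value depends only on $n$ and $K$.

**Proposition 1.** *For $n\ge2$ and $K>1$,*

$$\max\left\{\frac{K-1}{K^n+1},\ (2^{1/n}-1)\Big(1-\frac{4}{(n-1)\ln K}\Big)\right\}\le\rho_n(K)\le\min\left\{\frac{K-1}{K+1},\ 2^{1/n}-1\right\}.$$

In particular, $\rho_n(K)\to2^{1/n}-1$ as $K\to\infty$. For fixed $K$, we have $\rho_n(K)\sim(\ln2)/n$ as $n\to\infty$.

To see how a market can produce the observation $L$, take $n=2$. The LMSR contracts form an indifference curve of a fictitious agent with $t=0$. Choose levels $0=\tau_0<\tau_1<\dots<\tau_m=t_+$. Mark a fine grid of contracts on the curve, and join neighboring marks by indifference arcs of agents with $t=\tau_1$. On these arcs mark a much finer grid, join its neighbors by arcs for $\tau_2$, and continue.

An agent with $t<\tau_j$ will not stop inside an arc of level $j$. The stage at which her contract was marked thus gives a lower bound on $t$. When the grids are shifted at random, this bound is nearly distributed as a uniform variable on $[0,t]$, rounded down to a level, whatever her belief. A market with $n$ outcomes consists of $d$ conditional binary bets, and so provides $d$ such bounds.

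**Theorem 1.** *For CARA agents, every $\rho>\rho_n(K)$, and every $\varepsilon>0$, there is a posted market that is $\varepsilon$-close to the LMSR and satisfies (3) for every agent. Each of its menus contains the zero contract, and every other contract loses money in some outcome. Every contract offered is within $\varepsilon$, in every outcome, of an LMSR contract.*

The organizer can run this market sequentially. After each trade, the market estimate moves as it would for the nearby LMSR contract, and a new menu is drawn. Using tolerance $\varepsilon2^{-k}$ for the $k$th agent adds at most $\varepsilon$ to the LMSR's worst-case loss. The decoded belief is a separate output: the market estimate itself is not corrected.

## 4. Deviation and Liquidity

Section 4.1 shows that Theorem 1 cannot be improved, and Section 4.2 extends the bound to other scoring rules. Section 4.3 identifies two settings in which screening gives no gain. Section 4.4 gives a numerical comparison.

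### 4.1. A Lower Bound for All Menus

If an agent chooses a contract, so does every more risk-averse agent with a suitably more extreme belief. The map between these beliefs never decreases volume, whatever the menu. On the other hand, (2) implies that the beliefs leading to a given region of trades have volume proportional to $t^d$. So, for $s<t$, at least a fraction $(s/t)^d$ of the agents of type $t$ behave exactly like agents of type $s$. This fraction equals $\Pr(L\le s)$, which explains why no menu is more useful than the observation $L$.

The next theorem needs its assumptions only for beliefs near the market estimate. It also allows $b=\infty$, meaning $t=\alpha$.

**Theorem 2.** *Consider CARA agents, with $b\in(0,\infty]$ and $t_->0$, and fix $\kappa>0$ and $\rho\geq 0$. Suppose that for every $\varepsilon>0$ there is a posted market in which every agent with $\|\theta\|\le\kappa$ satisfies (3) and, for every draw, chooses a contract with $\|[x]-\theta/t\|\le\varepsilon$. Then $\rho\ge\rho_n(K)$.*

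A market that is $\varepsilon$-close to the LMSR has $\|[x]-\theta/t\|\le2\varepsilon$. Theorems 1 and 2 therefore give the exact relation between deviation and liquidity.

**Corollary 1.** *For CARA agents,*

$$\rho^*(b)=\rho_n\!\left(\frac{1+b\alpha_+}{1+b\alpha_-}\right)\le2^{1/n}-1. \tag{5}$$

### 4.2. Other Market Scoring Rules

Call a strictly proper scoring rule $S$ *regular* if it is continuous from the simplex to $[-\infty,\infty)^n$, and is finite and continuously differentiable near $q$ with a derivative of rank $d$. The logarithmic, quadratic, and spherical rules are regular. Define $\rho_S^*(b)$ as in Definition 2, using the MSR with contracts $b(S(r)-S(q))$.

**Corollary 2.** *For CARA agents with $\alpha\in[0,\alpha_+]$ and every regular $S$,*

$$\liminf_{b\to\infty}\rho_S^*(b)\ge2^{1/n}-1=\lim_{b\to\infty}\rho^*(b).$$

### 4.3. When Screening Cannot Help

Theorem 1 uses both the random draw and the restriction on utilities. Without the draw, some beliefs always lead to uninformative contracts. Without the restriction, a small perturbation reveals risk aversion only near the payoffs received, whereas the bias depends on risk aversion between those payoffs.

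**Theorem 3.** *Under either of the following changes to the model, the least relative deviation is $(K-1)/(K+1)$, and the unmodified LMSR attains it with a suitable decoder.*

*i) The menu and decoder are fixed rather than random.*

*ii) Agents may have any concave or convex $C^2$ utility with $u'>0$ and $-u''/u'\in[\alpha_-,\alpha_+]$.*

Part (i) concerns the worst agent. For any prior over CARA agents with $\mathbb E\|\theta\|<\infty$, Fubini's theorem shows that some fixed menu from Theorem 1 satisfies (3) on average over that prior.

### 4.4. Choosing Liquidity

Karimi and Dimitrov calibrate their program with CARA coefficients from Babcock et al. (1993), which lie in $[0.0002,\,0.046204]$. For this interval, the best decoder for the unmodified LMSR has relative deviation $0.693$ at $b=100$ and $0.950$ at $b=1000$. Table 1 compares screening with lowering liquidity.

**Table 1.** Relative deviation with screening, and the liquidity that matches it without screening.

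| Outcomes $n$ | Bound $2^{1/n}-1$, valid for every $b$ | Largest $b$ at which the unmodified LMSR meets it |
|---|---|---|
| 2 | 0.414 | 30.9 |
| 5 | 0.149 | 7.6 |
| 10 | 0.072 | 3.4 |
| 100 | 0.007 | 0.3 |

Screening matters little in shallow markets. For fixed $n$, Proposition 1 shows that the ratio of $\rho_n(K)$ to $(K-1)/(K+1)$ tends to one as $b\to0$.

## 5. Conclusion

For CARA agents, a randomly drawn price schedule can keep the trades of the LMSR and hold the least relative deviation to at most $2^{1/n}-1$. The exact optimum is the minimax error in estimating the endpoint of a uniform distribution from $n-1$ observations, censored below at $t_-$. For the full class of bounded risk preferences, small perturbations give no worst-case gain, which supports the use of liquidity as the control in that setting.

Our construction assumes that agents respond exactly to very small price differences. It is a limit on what market design can achieve, and we do not claim that people would respond to its finest scales. The corresponding limits for approximately optimizing agents, and for other one-parameter families of utilities, remain open.

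## Appendix A: Proofs

Write $\mathrm{CE}_{p,\alpha}(x)=-\alpha^{-1}\ln\sum_i p_ie^{-\alpha x_i}$ for the certainty equivalent, with $\mathrm{CE}_{p,0}(x)=p\cdot x$. Let $\sigma(y)=1/(1+e^{-y})$, and let $\mathrm{vol}$ be Lebesgue measure on $V$.

**Lemma 1.** *If $x$ is optimal in a menu for $(\theta,t)$, and $t'>t$, then $x$ is the unique optimum for $(\theta+(t'-t)[x],\,t')$.*

*Proof.* Let the two agents have beliefs $p,p'$ and coefficients $\alpha,\alpha'$. The vectors $(p_ie^{-\alpha x_i})_i$ and $(p'_ie^{-\alpha'x_i})_i$ normalize to the same distribution $\pi$. For any other contract $y$ in the menu,

$$\mathrm{CE}_{p,\alpha}(y)-\mathrm{CE}_{p,\alpha}(x)=\mathrm{CE}_{\pi,\alpha}(y-x)\le0.$$

The corresponding difference for the second agent is $\mathrm{CE}_{\pi,\alpha'}(y-x)$. If $y-x$ is not constant, this is strictly smaller, by the power mean inequality. If $y-x$ is constant, that constant is negative. □

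**Lemma 2.** *Fix a menu and $t<t'$ in $[t_-,t_+]$. Let $x_t(\theta)$ be the choice of $(\theta,t)$, and put $T(\theta)=\theta+(t'-t)[x_t(\theta)]$. If $E,E'\subseteq V$ are measurable and $T(E)\subseteq E'$, then $\mathrm{vol}(E)\le\mathrm{vol}(E')$.*

*Proof.* By Lemma 1, $T(\theta)$ determines $x_t(\theta)$, and hence $\theta$. Thus $T$ is injective.

The function $G(p)=\max_{x\in M}\sum_ip_iu_\alpha(x_i)$ is finite, convex, and homogeneous of degree one on $(0,\infty)^n$. The utility vector of any optimal contract belongs to $\partial G(p)$. Alexandrov's theorem (Villani 2009, Theorem 14.25) states that at almost every $p$ there is a positive semidefinite $H$ with

$$\partial G(p+v)=\nabla G(p)+Hv+o(|v|),$$

uniformly over the subgradients. By homogeneity, these points form a cone and $Hp=0$.

Substitute $p_i=q_ie^{\theta_i}$ and invert $u_\alpha$ in each coordinate. It follows that $x_t$ is differentiable at almost every $\theta$, with derivative

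$$N=D^{-1}HP,\qquad P=\mathrm{diag}(p_i),\quad D=\mathrm{diag}(u_\alpha'(x_i)).$$

The matrix $N$ is similar to $(PD^{-1})^{1/2}H(PD^{-1})^{1/2}$, so its eigenvalues are real and nonnegative. Since $N\mathbf1=0$, it induces a map on $V$, whose eigenvalues are among those of $N$. The Jacobian determinant of $T$ is therefore at least one almost everywhere.

If an injective map is differentiable at every point of a measurable set, the volume of that set's image is the integral of the absolute Jacobian determinant (Fremlin 2001, Theorem 263D). Apply this to $E$ with a null set removed. □

A *grid* is a sequence $0=\tau_0<\tau_1=t_-<\dots<\tau_m=t_+$. Its mesh is $\Delta=\max_{j\ge2}(\tau_j-\tau_{j-1})$. Put $I_1=\{t_-\}$ and $I_j=(\tau_{j-1},\tau_j]$ for $j\ge2$. A *step rule* takes a constant value $a_j$ on each $I_j$, and it satisfies

$$R_a(\tau_k)=\tau_k^{-n}\sum_{j\le k}(\tau_j^d-\tau_{j-1}^d)\,|a_j-\tau_k|. \tag{A1}$$

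**Lemma 3.** *There is a constant $C=C(n,t_-,t_+)$ such that every rule satisfies $\sup_tR_a(t)\le\max_{k\geq1}R_a(\tau_k)+C\Delta$. For every $\rho>\rho_n(K)$, some step rule on some grid has $\sup_tR_a(t)<\rho$.*

*Proof.* Let $\Lambda$ be the measure on $[t_-,t_+]$ with $\Lambda([t_-,l])=l^d$. Then

$$R_a(t)=t^{-n}\int_{[t_-,t]}|a(l)-t|\,\Lambda(\mathrm dl).$$

The integral is at most $t_+^n$. Between $t$ and $t'$ it changes by at most $t_+^d|t'-t|+t_+|t'^d-t^d|$. Hence all the functions $R_a$ have a common Lipschitz constant, which proves the first claim.

For the second, start from a rule with $\sup_tR_a(t)<\rho$. Replace it on each $I_j$ by its $\Lambda$-average. By Jensen's inequality, no $R_a(\tau_k)$ increases. Now take $\Delta$ small. □

The next lemma constructs one binary bet, in units where $b=1$. Here $\lambda$ is the market's log-odds, and $c_0(y)=\int_0^y\sigma(\lambda+v)\,\mathrm dv$ is the LMSR cost of $y$ shares.

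**Lemma 4.** *Fix a grid, $\lambda\in\mathbb R$, and $\eta\in(0,1/4)$. There is a random continuous, piecewise smooth function $c$, with $c(0)=0$, slopes in $(0,1)$, and $|c-c_0|\le\eta$, together with a labeling $\mathbb R\to\{1,\dots,m\}$, such that the following holds. For every $\theta\in\mathbb R$ and $t\in[t_-,t_+]$, let*

$$f(y)=\int_0^y\sigma(\lambda+v+\theta-tv)\,\mathrm dv-c(y).$$

*i) The function $f$ has a maximizer, and every maximizer satisfies $|\theta-ty|\le\eta$.*

*ii) For each $j$, all maximizers have label $j$ with probability at least*

$$\frac{\min(t,\tau_j)-\min(t,\tau_{j-1})}{t}-2m\eta. \tag{A2}$$

*Proof.* **Construction.** Choose $\delta_1\in(0,1]$ with $t_+\delta_1\le\eta$ and $e^{(1+t_+)\delta_1}-1\le2\eta$. Put $\delta_{j+1}=\eta\delta_j$ and $\gamma_j=\tau_j-\tau_{j-1}$. Draw independent uniform shifts $\omega_1,\dots,\omega_m\in[0,1)$, and set

$$Z_0=\emptyset,\qquad Z_j=Z_{j-1}\cup\delta_j(\mathbb Z+\omega_j).$$

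A *$j$-cell* is a closed interval between consecutive points of $Z_j$. The only $0$-cell is $\mathbb R$. The label of $y$ is the least $j$ with $y\in Z_j$, or $m$ if there is none.

We define continuous functions $c_j$ with $c_j'(y)=\sigma(\lambda+y+e_j(y))$, where $e_j$ is affine with slope $-\tau_j$ inside each $j$-cell. Start with $e_0=0$. Let $c_j=c_{j-1}$ on $Z_j$. Inside a $j$-cell $[s,s']$, put

$$e_j(y)=e_{j-1}(y)+\gamma_j(\xi-y), \tag{A3}$$

where $\xi$ solves $\int_s^{s'}(c_j'-c_{j-1}')=0$. This integral is continuous and strictly increasing in $\xi$. It is negative at $\xi=s$ and positive at $\xi=s'$, so there is a unique solution in $(s,s')$.

On the cell, $c_j-c_{j-1}$ rises until $\xi$ and then falls back to zero. Therefore

$$0\le c_j-c_{j-1}\le\gamma_j\delta_j^2,\qquad |e_j-e_{j-1}|\le\gamma_j\delta_j. \tag{A4}$$

Summing gives $0\le c_m-c_0\le\eta$ and $|e_m|\le\eta$. Take $c=c_m-c_m(0)$.

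We also need $\xi$ to be near the midpoint of its cell. Write $c_j'-c_{j-1}'=\gamma_j(\xi-y)w(y)$, where

$$w(y)=\int_0^1\sigma'\big(\lambda+y+e_{j-1}(y)+v\gamma_j(\xi-y)\big)\,\mathrm dv.$$

Thus $\xi$ is the $w$-weighted mean of the cell. Since $|(\ln\sigma')'|\le1$, the function $\ln w$ is $(1+t_+)$-Lipschitz on the cell. Hence

$$\Big|\xi-\frac{s+s'}2\Big|\le\frac{\delta_j}2\Big(\frac{\max w}{\min w}-1\Big)\le\eta\delta_j. \tag{A5}$$

**Part (i).** Outside $Z_m$, the derivative $f'(y)$ has the sign of $\theta-ty-e_m(y)$. The claim follows from $|e_m|\le\eta$.

**Part (ii).** Define $f_j$ like $f$, with $c_j$ in place of $c$. Then $f_m$ and $f$ have the same maximizers. By construction and (A4),

$$f_m\le f_j\le f_{j-1},\qquad\text{with equality throughout on }Z_j. \tag{A6}$$

Call the agent *free after stage $j$* if $t>\tau_j$ and some $j$-cell $Q$ has two properties:

- $Q$ contains all maximizers of $f_m$, whatever the later shifts are.
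- Inside $Q$, we have $\theta-ty-e_j(y)=(t-\tau_j)(y_j-y)$, for a point $y_j\in Q$ more than $\delta_{j+1}$ from the ends of $Q$.

She is free after stage $0$, with $y_0=\theta/t$.

Suppose she is free after stage $j-1$, and condition on the first $j-1$ shifts. The $j$-cell containing $y_{j-1}$ has the form $[s,s+\delta_j]$ and lies in the interior of $Q$. Both of its ends therefore have label $j$. Also, $U=(y_{j-1}-s)/\delta_j$ is uniform on $[0,1]$.

On $Q$, the function $f_{j-1}$ strictly increases up to $y_{j-1}$ and strictly decreases afterwards. By (A6), all maximizers of $f_m$ lie in $[s,s+\delta_j]$.

Write $\xi=s+\delta_j(1/2+\zeta)$, so that $|\zeta|\le\eta$ by (A5). Put $g_j=\gamma_j/(t-\tau_{j-1})$. By (A3), the derivative $f_j'(s+\delta_jv)$ has the sign of

$$\psi(v)=U-g_j(1/2+\zeta)-(1-g_j)v,\qquad 0<v<1.$$

*Case $t>\tau_j$.* Here $g_j<1$, so $\psi$ is strictly decreasing. If $U\le g_j/2-\eta$, then $\psi<0$ on $(0,1)$. If $U\ge1-g_j/2+\eta$, then $\psi>0$ on $(0,1)$. In either event, (A6) shows that the only maximizer of $f_m$ is an end of the cell. These events have total probability at least $g_j-2\eta$.

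If instead $g_j/2+\eta<U<1-g_j/2-\eta$, then $\psi(\eta)>0>\psi(1-\eta)$, and the agent is free after stage $j$. This has probability at least $1-g_j-2\eta$.

*Case $t\le\tau_j$.* Here $\psi$ is affine and nondecreasing. It can vanish identically only if $g_j=1$ and $|U-1/2|\le\eta$. Otherwise, every interior value of $f_j$ on the cell is strictly below its larger endpoint value. By (A6), all maximizers of $f_m$ are ends of the cell with probability at least $1-2\eta$.

For $\tau_{j-1}<t$, multiply these conditional probabilities. All maximizers have label $j$ with probability at least

$$\min(g_j,1)\prod_{i<j}(1-g_i)-2j\eta.$$

The product telescopes to $(t-\tau_{j-1})/t$, which gives (A2). For $\tau_{j-1}\ge t$, the bound (A2) is trivial. □

### Proof of Proposition 1

Scale so that $t_-=1$, and put $\bar\rho=2^{1/n}-1$.

**Upper bounds.** The constant rule $2K/(K+1)$ has risk at most $(K-1)/(K+1)$.

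The density of $W$ is $dw^{d-1}$. For $c\ge1$, integration gives

$$\mathbb E|cW-1|=\frac{cd}{n}-1+\frac{2c^{-d}}{n}.$$

The left side decreases on $0\le c\le1$. Its minimum over $c\ge0$ is therefore $\bar\rho$, attained at $c=2^{1/n}$.

The conditional expectation of $2^{1/n}tW$ given $L$ is $2^{1/n}L$ when $L>1$, and $2^{1/n}d/n$ when $L=1$. It does not depend on $t$, and by Jensen's inequality its risk is at most $\bar\rho$. Clipping it to $[1,K]$ cannot increase the risk.

**Lower bounds.** Every rule has $R_a(1)=a(1)-1$ and $R_a(K)\ge(K-a(1))/K^n$. Hence $(K^n+1)\sup_tR_a(t)\ge K-1$.

For the other bound, let $\Gamma(s)=\min_{c\ge0}\mathbb E[\,|cW-1|\mathbf1_{W\ge s}]$ for $0<s<1$. Average the risk against $\mathrm dt/t$, discard the event $L=1$, and substitute $w=l/t$. This gives

$$\ln K\cdot\sup_tR_a(t)\ge\int_1^K\mathbb E\Big[\Big|\frac{a(l)}lW-1\Big|\mathbf1_{W\ge l/K}\Big]\frac{\mathrm dl}l\ge\int_{1/K}^1\Gamma(s)\frac{\mathrm ds}s.$$

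Differentiation shows that the minimum defining $\Gamma(s)$ is attained at $c=(2/(1+s^n))^{1/n}\in[1,2^{1/n}]$. For this $c$, we have $|cW-1|\le1-W+\bar\rho$. Therefore

$$\Gamma(s)\ge\bar\rho-\mathbb E[(1-W+\bar\rho)\mathbf1_{W<s}].$$

The integral of the subtracted term against $\mathrm ds/s$ over $(0,1)$ is

$$\mathbb E\Big[(1-W+\bar\rho)\ln\frac1W\Big]=\frac1d-\frac d{n^2}+\frac{\bar\rho}d\le\frac2{dn}+\frac{\bar\rho}d\le\frac{4\bar\rho}d,$$

because $\bar\rho\ge(\ln2)/n\ge2/(3n)$. Dividing by $\ln K$ completes the proof. □

### Proof of Theorem 1

Choose the unit of money so that $b=1$, and hence $t=1+\alpha$. By Lemma 3, fix a grid and a step rule with $\sup_tR_a(t)<\rho$. We choose $\eta$ last.

**The menu.** For $k=1,\dots,d$, offer a bet on outcome $k$ against the outcomes above $k$. The bet is called off if the outcome is below $k$. Draw its cost function $c^k$ from Lemma 4, independently for each $k$, with $\lambda_k=\ln(q_k/\sum_{i>k}q_i)$. The positions $y_1,\dots,y_d$ give the contract

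$$x_i=y_i-\sum_{k\le i}c^k(y_k)\quad(i\le d),\qquad x_n=-\sum_{k\le d}c^k(y_k).$$

The differences $x_k-x_n$ determine $y_d,\dots,y_1$ in turn. So a decoder can recover the positions and their labels. Let $J$ be the largest of these labels, and set $\hat\theta=a_J[x]$.

The positions $y=0$ give $x=0$. If $y\ne0$, let $i$ be the first index with $y_i<0$, or $i=n$ if there is none. Since all slopes lie in $(0,1)$, we have $x_i<0$.

Let $r$ be the distribution with $\ln(r_k/\sum_{i>k}r_i)=\lambda_k+y_k$. With unperturbed costs, the same positions give the LMSR contract $x^0=\ln(r/q)$. Thus $|x_i-x_i^0|\le d\eta$ for every $i$.

**The agent's choice.** Put $\ell_k=\ln(p_k/\sum_{i>k}p_i)$. Let $F_k$ be the certainty equivalent of bets $k,\dots,d$, conditional on an outcome of at least $k$. Then $F_n=0$ and

$$F_k=F_{k+1}+\int_0^{y_k-F_{k+1}}\sigma(\ell_k-\alpha v)\,\mathrm dv-c^k(y_k).$$

The right side is strictly increasing in $F_{k+1}$. Hence a trade maximizes $F_1$ exactly when it maximizes every $F_k$.

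Let $F_{k+1}^*$ be the maximal value of $F_{k+1}$. Up to an additive constant, the objective for $y_k$ is the function $f$ of Lemma 4 with scalar parameter

$$\theta^{(k)}=\ell_k+\alpha F_{k+1}^*-\lambda_k.$$

By backward induction, optimal trades exist, and each satisfies $|\theta^{(k)}-ty_k|\le\eta$ for all $k$.

The parameter $\theta^{(k)}$ depends only on $c^{k+1},\dots,c^d$, so it is independent of the draw for bet $k$. Let $J_k$ be the common label of all optimal $y_k$, or a separate symbol if their labels differ. Conditional on the draws for later bets, (A2) puts the law of $J_k$ within total variation distance $2m^2\eta$ of the law of the index $j$ with $tU\in(\tau_{j-1},\tau_j]$, where $U$ is uniform.

Couple the labels to independent uniform variables in the order $k=d,\dots,1$. Then $a_J=a(L)$ except with probability at most $2dm^2\eta$. Consequently,

$$\mathbb E|a_J/t-1|\le R_a(t)+2Kdm^2\eta. \tag{A7}$$

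**Closeness and deviation.** For an optimal contract, let $\pi_i\propto p_ie^{-\alpha x_i}$. The log-odds of $k$ against the outcomes above $k$ under $\pi$ are

$$\ell_k+\alpha F_{k+1}^*-\alpha y_k=\lambda_k+y_k+(\theta^{(k)}-ty_k).$$

They are within $\eta$ of those under $r$. Since $\ln\sigma$ is $1$-Lipschitz, $|\ln\pi_i-\ln r_i|\le d\eta$. It follows that

$$\|\theta-t[x]\|=\big\|[\ln(\pi/r)]+[x^0-x]\big\|\le4d\eta.$$

Let $x^*$ be the agent's LMSR contract. By (2), $\|x^0-x^*\|\le2d\eta+4d\eta/t_-$. Both $x^0$ and $x^*$ satisfy $\sum_iq_ie^{x_i}=1$, so zero lies between the smallest and largest coordinates of their difference. Hence $|x_i-x_i^*|\le3d\eta+4d\eta/t_-$ for every $i$.

Finally,

$$\|\hat\theta-\theta\|\le|a_J/t-1|\,\|\theta\|+4Kd\eta.$$

Together with (A7), this proves every claim when $\eta$ is small enough. The choice of $\eta$ does not depend on the agent. □

### Proof of Theorem 2

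Changing the unit of money rescales $t$ and $x$ inversely and preserves $K$. We may therefore assume $2t_+\le\kappa$. Fix a grid. Below, $o(1)$ refers to $\varepsilon\to0$.

Put $h=\sqrt\varepsilon<1/2$. Let $B\subset V$ be the closed ball of radius $h$ about $z=[(1,0,\dots,0)]$. For a contract $x$, let $\hat t(x)$ be $\hat\theta_1(x)-\hat\theta_2(x)$, clipped to $[t_-,t_+]$. For each draw, put

$$E_t=\{\theta:\|\theta\|\le2t,\ [x_t(\theta)]\in B\}.$$

Define a measure on $[t_-,t_+]$ by

$$\nu_t(A)=\frac{\mathbb E\,\mathrm{vol}\{\theta\in E_t:\hat t(x_t(\theta))\in A\}}{\mathrm{vol}(B)}.$$

These measures have three properties.

**Monotonicity.** Let $t<t'$. By Lemma 1, $x_{t'}(T\theta)=x_t(\theta)$. For $\theta\in E_t$, we also have $\|T\theta\|\le2t+2(t'-t)=2t'$. So $T$ maps the set defining $\nu_t(A)$ into the set defining $\nu_{t'}(A)$. Lemma 2, applied to each draw, gives $\nu_t\le\nu_{t'}$.

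**Mass.** The set $E_t$ contains the ball of radius $t(h-\varepsilon)$ about $tz$, and lies in the ball of radius $t(h+\varepsilon)$ about $tz$. The mass of $\nu_t$ is thus between $t^d(1-h)^d$ and $t^d(1+h)^d$.

**Error.** For $\theta$ in the larger ball, $\|\theta\|\le t(1+2h)\le\kappa$ and $|\hat t-t|\le\|\hat\theta-\theta\|+2th$. Integrating (3) over this ball gives

$$\int|v-t|\,\nu_t(\mathrm dv)\le\rho t^n+o(1).$$

Now put $\nu_{\tau_0}=0$. Each increment $\nu_{\tau_j}-\nu_{\tau_{j-1}}$ is a nonnegative measure of mass $\tau_j^d-\tau_{j-1}^d+o(1)$, which is positive for small $\varepsilon$. Let $a_j\in[t_-,t_+]$ be its barycenter. Applying Jensen's inequality to each increment, we obtain

$$\sum_{j\le k}(\tau_j^d-\tau_{j-1}^d)|a_j-\tau_k|\le\rho\tau_k^n+o(1)\qquad(1\le k\le m).$$

By (A1) and Lemma 3, $\rho_n(K)\le\rho+C\Delta+o(1)$. Let $\varepsilon\to0$, and then let $\Delta\to0$. □

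### Proof of Corollary 2

The equality follows from Corollary 1 and Proposition 1.

For the inequality, fix $\alpha_0\in(0,\alpha_+)$, and consider agents with $\alpha\ge\alpha_0$ and $\|\theta\|\le1$. Let $x=b(S(r)-S(q))$ be such an agent's optimal contract. She weakly prefers it to zero, and $p_i\ge e^{-1}q_i$ for every $i$. By Jensen's inequality,

$$1\ge\sum_ip_ie^{-\alpha x_i}\ge\exp(-1-\alpha\,q\cdot x).$$

Thus $q\cdot(S(q)-S(r))\le1/(\alpha_0b)$. Strict properness, continuity, and compactness imply that $r\to q$ as $b\to\infty$, uniformly over these agents.

For large $b$, the derivative of $S$ at $r$ has rank $d$. Its image is orthogonal to $(p_ie^{-\alpha x_i})_i$ by optimality, and to $r$ by properness. These two vectors are therefore proportional. Hence $\theta-\alpha[x]=[\ln(r/q)]$, which tends to zero uniformly.

If $\rho>\liminf_b\rho_S^*(b)$, there are $b_k\to\infty$ and posted markets that are $1/k$-close to the corresponding MSRs and satisfy (3) with $\varepsilon=1/k$. They meet the hypothesis of Theorem 2 with $t=\alpha\in[\alpha_0,\alpha_+]$ and $\kappa=1$. So $\rho\ge\rho_n(\alpha_+/\alpha_0)$. Let $\alpha_0\to0$ and apply Proposition 1. □

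### Proof of Theorem 3

**Upper bound.** Let $A=-u''/u'$ take values in $[\alpha_-,\alpha_+]$. The derivative of $u(b\ln(r_i/q_i))$ in $r_i$ is $(b/q_i)u'(x_i)e^{-x_i/b}$. Since $A+1/b\ge t_->0$, this derivative is strictly decreasing and tends to infinity as $r_i\to0$. The agent thus has a unique, interior optimum in the LMSR, characterized by

$$\theta_i-\theta_j=\int_{x_j}^{x_i}\big(A(w)+1/b\big)\,\mathrm dw\qquad\text{for all }i,j. \tag{A8}$$

So $\theta_i-\theta_j$ equals $x_i-x_j$ times a number in $[t_-,t_+]$. The decoder $\hat\theta=\frac{2t_-t_+}{t_-+t_+}[x]$ estimates each such difference with relative error at most $(K-1)/(K+1)$. This proves the upper bound in both cases.

**Lower bound.** Let $z=[(1,0,\dots,0)]$. It suffices to find, in each $\varepsilon$-close market, two agents who always choose the same contract and whose beliefs satisfy $\theta^\pm\to t_\pm z$ as $\varepsilon\to0$. Indeed, (3) then gives

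$$\|\theta^+-\theta^-\|\le\rho(\|\theta^+\|+\|\theta^-\|)+2\varepsilon,$$

and the limit is $t_+-t_-\le\rho(t_++t_-)$.

i) Let $x$ be the choice of $(\theta^-,t_-)$, where $\theta^-=t_-z$. Then $\|[x]-z\|\le2\varepsilon$. By Lemma 1, $x$ is also chosen by $(\theta^+,t_+)$, where $\theta^+=\theta^-+(t_+-t_-)[x]$.

ii) Let $x^*$ be the LMSR contract with $[x^*]=z$. Its payoffs take two values, $w_0$ and $w_0+1$. Let $\alpha_0$ be the point of $[\alpha_-,\alpha_+]$ closest to zero. For $\varepsilon<1/4$, choose continuous functions $A_\pm$ with values between $\alpha_0$ and $\alpha_\pm$, such that:

- $A_\pm=\alpha_0$ within distance $\varepsilon$ of either payoff;
- $A_\pm=\alpha_\pm$ on $[w_0+2\varepsilon,\,w_0+1-2\varepsilon]$.

Neither function changes sign. Increasing utilities $u_\pm$ with these Arrow–Pratt measures are therefore concave or convex.

Give the two agents the beliefs $p_i^\pm\propto q_ie^{x_i^*/b}/u_\pm'(x_i^*)$. By (A8), both choose $x^*$ in the LMSR, and $\theta^\pm\to t_\pm z$. On the box $\max_i|x_i-x_i^*|\le\varepsilon$, each agent's expected utility is a positive affine transformation of

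$$\sum_iq_ie^{x_i^*/b}\,u_{\alpha_0}(x_i-x_i^*).$$

By closeness, all their optimal contracts lie in this box. They therefore have the same set of optimal contracts for every draw, and make the same choice. □

## References

Abernethy, J., S. Kutty, S. Lahaie, R. Sami. 2014. Information aggregation in exponential family markets. *Proceedings of the 15th ACM Conference on Economics and Computation* 395–412.

Allen, F. 1987. Discovering personal probabilities when utility functions are unknown. *Management Science* **33**(4) 542–544.

Babcock, B. A., E. K. Choi, E. Feinerman. 1993. Risk and probability premiums for CARA utility functions. *Journal of Agricultural and Resource Economics* **18**(1) 17–24.

Chen, K.-Y., L. R. Fine, B. A. Huberman. 2004. Eliminating public knowledge biases in information-aggregation mechanisms. *Management Science* **50**(7) 983–994.

Dimitrov, S., R. Sami, M. A. Epelman. 2015. Subsidized prediction mechanisms for risk-averse agents. *ACM Transactions on Economics and Computation* **3**(4) 24.

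Dudík, M., S. Lahaie, R. Rogers, J. W. Vaughan. 2017. A decomposition of forecast error in prediction markets. arXiv:1702.07810.

Fremlin, D. H. 2001. *Measure Theory*, vol. 2. Torres Fremlin.

Hanson, R. 2003. Combinatorial information market design. *Information Systems Frontiers* **5**(1) 107–119.

Hanson, R. 2007. Logarithmic market scoring rules for modular combinatorial information aggregation. *Journal of Prediction Markets* **1**(1) 3–15.

Kadane, J. B., R. L. Winkler. 1988. Separating probability elicitation from utilities. *Journal of the American Statistical Association* **83**(402) 357–363.

Karimi, M., S. Dimitrov. 2018. On the road to making science of "art": Risk bias in market scoring rules. *Decision Analysis* **15**(2). doi:10.1287/deca.2017.0362.

Karni, E. 2009. A mechanism for eliciting probabilities. *Econometrica* **77**(2) 603–606.

Lambert, N. 2011. Probability elicitation for agents with arbitrary risk preferences. Working paper, Stanford University.

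Lehmann, E. L., G. Casella. 1998. *Theory of Point Estimation*, 2nd ed. Springer.

Liu, Y., R. Saona. 2026. Proper and optimal scoring rules for risk-averse agents. arXiv:2611.30563.

Offerman, T., J. Sonnemans, G. van de Kuilen, P. P. Wakker. 2009. A truth serum for non-Bayesians: Correcting proper scoring rules for risk attitudes. *Review of Economic Studies* **76**(4) 1461–1489.

Peysakhovich, A., M. Plagborg-Møller. 2012. Proper scoring rules and risk aversion. Working paper, Harvard University.

Pratt, J. W. 1964. Risk aversion in the small and in the large. *Econometrica* **32** 122–136.

Saez, E. 2010. Do taxpayers bunch at kink points? *American Economic Journal: Economic Policy* **2**(3) 180–212.

Savin, O. 2007. Small perturbation solutions for elliptic equations. *Communications in Partial Differential Equations* **32**(4) 557–578.

Schlag, K. H., J. J. van der Weele. 2013. Eliciting probabilities, means, medians, variances and covariances without assuming risk neutrality. *Theoretical Economics Letters* **3**(1) 38–42.

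Villani, C. 2009. *Optimal Transport: Old and New*. Springer.

Yaari, M. E. 1969. Some remarks on measures of risk aversion and on their uses. *Journal of Economic Theory* **1**(3) 315–329.
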